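\documentclass[11pt]{article}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\en}{\mathbf{en}}
\newcommand{\req}{\mathbf{req}}
\newcommand{\ov}{\mathrm{ov}}

\begin{document}

\title{Parameterized Inapproximability of Success in Coalitional Resource Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Coalitional Resource Game, agents pool their resources to pay for goals. A coalition is successful if it can afford goals
that satisfy all of its members. Chitnis, Hajiaghayi and Liaghat (AAAI 2011) proved that deciding success is W[1]-hard when
parameterized by the coalition size $k$. Their instances become trivial once the endowments are doubled, which leaves room for
an FPT algorithm that is allowed a little slack.

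We show that even a large amount of slack does not help. By a single reduction, in which all requirements are $0$ or $1$, we
prove that it is W[1]-hard to distinguish a successful coalition from one that
\begin{enumerate}
\item fails even after its endowments are multiplied by $\alpha(k)$, for any computable $\alpha(k)=o(\sqrt{k})$;
\item fails even after it receives $(1-\varepsilon)k$ extra units of every resource, for any fixed $0<\varepsilon<1$;
\item cannot afford to satisfy even $\sigma(k)$ of its members, for any computable unbounded $\sigma(k)\le k$.
\end{enumerate}
The last two results are tight for such requirements. We do not know whether the first is tight, but we prove that an FPT
algorithm for a computable factor $\alpha(k)$ would decide whether an $n$-vertex graph has an independent set of size $t$ in
time $f(t)\,n^{O(\alpha(t))}$. We also show that the exact problem with $0/1$ requirements is W[2]-complete.
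\end{abstract}

\section{Introduction}

\subsection{Coalitions with Slack}
Agents with small endowments can often reach their goals only by working together. The first question about a proposed
coalition is therefore whether its pooled resources are enough for everyone. This question is hard in the classical
sense~\cite{WD}, and it stays hard when the size of the coalition is the parameter~\cite{CHL}. An exact answer, however, is
often more than a planner needs. It may be possible to obtain extra resources, or to leave some members unsatisfied. We ask how
much slack of this kind is needed before the problem becomes tractable for small coalitions.

\subsection{Formal Model of Coalitional Resource Games}
We work in the model of Wooldridge and Dunne~\cite{WD}. A \emph{Coalitional Resource Game} (CRG) is a tuple
$$\Gamma=\langle Ag,G,R,(G_i)_{i\in Ag},\en,\req\rangle$$
with the following components:
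\begin{itemize}
\item $Ag$, $G$ and $R$ are finite sets of \emph{agents}, \emph{goals} and \emph{resources}.
\item $G_i\subseteq G$ contains the goals that are acceptable to agent $i$.
\item $\en(i,r)$ is the number of units of resource $r$ that agent $i$ owns.
\item $\req(g,r)$ is the number of units of resource $r$ that goal $g$ consumes.
\end{itemize}
All quantities are non-negative integers. A \emph{coalition} is a non-empty set $C\subseteq Ag$, and we always write $k=|C|$.
Put $\en(C,r)=\sum_{i\in C}\en(i,r)$ and $\req(G',r)=\sum_{g\in G'}\req(g,r)$. A goal set $G'\subseteq G$ \emph{satisfies}
agent $i$ if it meets $G_i$. It is \emph{feasible} for $C$ if $\req(G',r)\le\en(C,r)$ for all $r\in R$. The coalition is
\emph{successful} if some feasible goal set satisfies all of its members. The \emph{load} of $G'$ is $\max_{r\in R}\req(G',r)$.

Our main reduction produces games of a restricted form.
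\begin{definition}
A pair $(\Gamma,C)$ is \textbf{$B$-uniform} if $C=Ag$, the sets $G_i$ are non-empty and partition $G$, every requirement is $0$
or $1$, and $\en(C,r)=B$ for every $r\in R$. It is \textbf{uniform} if it is $B$-uniform for some $B$.
\end{definition}
In a $B$-uniform instance, a goal set is feasible exactly when its load is at most $B$. We write $[m]=\{1,\ldots,m\}$ and
$(a)_+=\max\{a,0\}$.

\section{Problem Definitions and Previous Work}

\subsection{Problems Related to Success}
Each problem below has as its instance a CRG $\Gamma$ and a coalition $C$, and its YES-instances are those in which $C$ is
successful. The problems differ in their NO-instances. The functions $\alpha$ and $\sigma$ take positive integer values, and
$\sigma(k)\le k$. The function $\Delta$ is non-negative.
\begin{enumerate}
\item \textsc{Successful Coalition} (SC)\\
NO: $C$ is not successful.
\item \textsc{SC with Multiplicative Slack} ($\alpha$-MSC)\\
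NO: Every $G'$ satisfying all of $C$ has $\req(G',r)>\alpha(k)\cdot\en(C,r)$ for some $r$.
\item \textsc{SC with Additive Slack} ($\Delta$-ASC), defined for games with $0/1$ requirements\\
NO: Every $G'$ satisfying all of $C$ has $\req(G',r)>\en(C,r)+\Delta(k)$ for some $r$.
\item \textsc{SC with Partial Satisfaction} ($\sigma$-PSC)\\
NO: Every goal set feasible for $C$ satisfies fewer than $\sigma(k)$ members of $C$.
\end{enumerate}
The last three are promise problems: on an instance that is neither YES nor NO, any answer is allowed.

\subsection{Previous Work}
Wooldridge and Dunne~\cite{WD} proved that SC is NP-complete. Shrot et al.~\cite{SAK} began its parameterized study and asked
about the parameter $k$. Chitnis et al.~\cite[Theorem 5.1]{CHL} answered by proving W[1]-hardness, and this is the theorem that
we strengthen. In their reduction each agent picks a vertex of a graph, and each edge is a resource that suffices for one
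picked endpoint. With doubled endowments, any $k$ distinct vertices give a solution.

On uniform instances, minimizing the load is the \textsc{Min-Max Representatives Selection} problem with $0/1$ costs. Kasperski
et al.~\cite{KKZ} gave a polynomial-time $O(\log|R|/\log\log|R|)$-approximation for it. They also ruled out the factor
$O(\log^{1-\varepsilon}|R|)$ unless NP has quasi-polynomial algorithms. Their reduction obtains a gap $g$ by creating a
resource for each $g$-tuple of mutually inconsistent choices, so $g$ enters the exponent of its running time. Applying it to
the instances from the Baby PIH theorem of Guruswami et al.~\cite{GRS} gives W[1]-hardness of $\alpha$-MSC for each constant
$\alpha$. We know of no earlier W[1]-hardness result for a factor that grows with $k$.

The reduction of Chitnis et al.\ turns a feasible goal set that satisfies $s$ agents into an independent set of size $s$. Lower
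bounds for approximating \textsc{Clique} therefore carry over to PSC. Such bounds were proved under
$\mathrm{FPT}\ne\mathrm{W}[1]$ by Lin~\cite{Lin} and by Karthik and Khot~\cite{KK}. A recent preprint~\cite{Sub} reaches the
factor $k^{1-\varepsilon}$, which corresponds to $\sigma(k)\approx k^{\varepsilon}$. Chalermsook et al.~\cite{CCK} treated
arbitrarily slow growth, but they assumed Gap-ETH. Recent preprints refute ETH, and with it Gap-ETH (see Gaspers~\cite{Gas}).
We use neither hypothesis.

\section{Parameterized Complexity}
We recall the notions that we need; see Flum and Grohe~\cite{FG} for details. An \emph{FPT algorithm} runs in time
$f(k)N^{O(1)}$ on inputs of size $N$ and parameter $k$. Here and below, $f$ denotes a computable function that may change from
one occurrence to the next. An \emph{FPT-reduction} is a map computed by an FPT algorithm in which the new parameter is bounded
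by a computable function of the old one. Our starting point is a standard W[1]-complete problem.

\medskip
\noindent\textsc{Independent Set}\\
Instance: A graph $H$ with $n$ vertices and an integer $t$\\
Question: Does $H$ contain $t$ distinct, pairwise non-adjacent vertices?\\
Parameter: $t$
\medskip

\noindent We assume throughout that $n,t\ge2$.

\begin{definition}
A promise problem is \textbf{\textup{W[1]}-hard} if some FPT-reduction maps the YES-instances of Independent Set to its
YES-instances, and the NO-instances of Independent Set to its NO-instances.
\end{definition}
Such a problem has no FPT algorithm unless $\mathrm{FPT}=\mathrm{W}[1]$.

We use two facts about the class W[2], both found in~\cite{FG}. First, \textsc{Dominating Set} parameterized by solution size
is W[2]-complete. Second, the following problem is in W[2]: given a finite relational structure and a sentence
$\exists x_1\cdots\exists x_m\forall y\,\psi$ with $\psi$ quantifier-free, decide whether the sentence holds. The parameter is
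the length of the sentence.

\section{Our Results \& Techniques}
Our main theorem bounds the load of every goal set in terms of the number of agents it satisfies.

\begin{theorem}\label{main}
Let $c$ be a positive integer, and let $b$ be a computable, unbounded, integer-valued function with $1\le b(k)<k$ for all
$k\ge2$. Given a $b(k)$-uniform instance $(\Gamma,C)$ with parameter $k=|C|\ge2$, it is W[1]-hard to distinguish the following
cases:
\begin{itemize}
\item YES: $C$ is successful.
\item NO: For every $s$, every goal set that satisfies $s$ agents has load at least $\min\{s,\ c\sqrt{b(k)\,s}\}$.
\end{itemize}
\end{theorem}

A slowly growing $b$ gives our lower bounds for MSC and PSC. A linear $b$ gives the bound for ASC. Figure~\ref{summary}
collects these consequences. Section~\ref{revisit} adds a correction concerning the parameter $|Ag|+|R|$.

\begin{figure}[ht]
\centering\small
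\begin{tabular}{|l|l|l|l|}
\hline
 & Follows from earlier work & This paper & Polynomial time\\ \hline
$\alpha$-MSC & constant $\alpha$ \cite{KKZ,GRS} & every $\alpha=o(\sqrt k)$ & $\alpha=\lceil k/p\rceil$, $p$ fixed\\ \hline
$\Delta$-ASC & $\Delta=0$ \cite{CHL}, constant $\Delta$ \cite{KKZ,GRS} & $\Delta=(1-\varepsilon)k$ & $\Delta=k$\\ \hline
$\sigma$-PSC & $\sigma\approx k^{\varepsilon}$ \cite{CHL,Sub} & every unbounded $\sigma$ & every bounded $\sigma$\\ \hline
\end{tabular}
\caption{Summary of results for the parameter $k$. The two middle columns give slack for which the problem is W[1]-hard. The
functions $\alpha$ and $\sigma$ are computable, and $0<\varepsilon<1$ is fixed.}
\label{summary}
\end{figure}

The idea of the proof is that no agent picks a vertex. We encode each vertex by an error-correcting code, and agent $j$ picks
the $j$-th symbol, or \emph{share}, of each of $t$ vertices. A share has about $(\log n)/t$ bits, so each agent has only
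$f(k)\,n$ goals. The number $k$ of agents can now be an arbitrarily large function of $t$.

A resource records evidence that a set of choices does not come from an independent set. There are two kinds of evidence. The
first names two vertices that cannot be picked together. Each such piece multiplies the number of resources by about $n^2$, so
a resource can contain only constantly many. The second names one coordinate in which the shares fit no codeword. Each such
piece costs only a factor logarithmic in $n$, so a resource can contain $f(k)$ of them. Suppose that the best $t$-tuple of
vertices explains $\lambda>B$ of the $k$ choices, where $B$ is the endowment. Then the first kind of evidence catches about
$\lambda$ choices, and the second catches about $Bk/\lambda$. The larger number is at least about $\sqrt{Bk}$.

Several ingredients have a history. Splitting data into short shares is Rabin's information dispersal~\cite{Rabin}. Codes were
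used to create gaps in parameterized reductions in~\cite{KLM,Lin,KK}, and resources indexed by inconsistent tuples appear
in~\cite{KKZ}. The quantity that we call overlap is a standard tool in list decoding~\cite{ST,GLSTW}, and interleaving is known
to preserve list decodability~\cite{GGR}. We prove the versions that we need.

\section{Codes with Small Overlap}
A \emph{code} is a map $E:M\to\Sigma^k$, where $M$ is a finite set of messages and $\Sigma$ is a finite alphabet. For a word
$w\in\Sigma^k$ and a set $X\subseteq M$, let $m_j$ be the number of $x\in X$ with $E(x)_j=w_j$. Define
$$\ov_w(X)=\sum_{j=1}^k (m_j-1)_+ .$$

\begin{definition}
The code $E$ has \textbf{overlap at most $D$} if $\ov_w(X)\le D(|X|-1)$ for all $w\in\Sigma^k$ and all non-empty
$X\subseteq M$.
\end{definition}
In such a code, the encodings of distinct messages $x,x'$ agree in at most $D$ positions. To see this, take $X=\{x,x'\}$ and
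$w=E(x)$.

\begin{lemma}\label{base}
Let $k,d\ge1$, $q=4^{k+1}$ and $\Sigma=[q]$. A code $E:\Sigma^d\to\Sigma^k$ with overlap at most $2d$ exists, and can be found
in time $f(k,d)$.
\end{lemma}
\begin{proof}
Choose all symbols $E(x)_j$ independently and uniformly. A singleton $X$ has overlap zero. So if $E$ fails, there are a set $X$
of $m\ge2$ messages and subsets $X_1,\ldots,X_k\subseteq X$ such that
$$\sum_{j}(|X_j|-1)_+\ge 2d(m-1)+1,$$
and, for each $j$, all members of $X_j$ have the same $j$-th symbol. For fixed sets satisfying the inequality, the last event
has probability at most $q^{-2d(m-1)-1}$. For a given $m$ there are at most $q^{dm}2^{mk}$ choices of the sets. Hence $E$ fails
with probability at most
$$\sum_{m\ge2}2^{mk}q^{-d(m-2)-1}\ \le\ \sum_{m\ge2}\Big(\frac{4^k}{q}\Big)^{m-1}=\frac13 .$$
A suitable code therefore exists, and exhaustive search finds one.
\end{proof}

Let $I$ be a finite index set, and write $x[i]$ for the $i$-th coordinate of $x\in M^I$. The \emph{$j$-th share} of $x$ is
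$$x^{(j)}=\big(E(x[i])_j\big)_{i\in I}\in\Sigma^I .$$
The \emph{interleaved code} $E^I:M^I\to(\Sigma^I)^k$ sends $x$ to $(x^{(1)},\ldots,x^{(k)})$.

\begin{lemma}\label{interleave}
If $E$ has overlap at most $D$, then so does $E^I$.
\end{lemma}
\begin{proof}
Fix $w\in(\Sigma^I)^k$ and use induction on $|X|$. The case $|X|=1$ is clear. Otherwise choose a coordinate $i$ in which the
members of $X$ take $p\ge2$ different values $\mu_1,\ldots,\mu_p$. Split $X$ into classes $X^1,\ldots,X^p$ according to this
value. Let $m_j^h$ count the $x\in X^h$ with $x^{(j)}=w_j$, and let $n_j$ count the $h$ with $m^h_j\ge1$. Then
$$(m_j-1)_+=\sum_{h=1}^p(m_j^h-1)_+\ +\ (n_j-1)_+ .$$
If $m_j^h\ge1$, then $E(\mu_h)_j=w_j[i]$. So the hypothesis on $E$, applied to $\{\mu_1,\ldots,\mu_p\}$ and the word
$(w_j[i])_{j\in[k]}$, gives $\sum_j(n_j-1)_+\le D(p-1)$. Summing over $j$ and using the induction hypothesis, we get
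$$\ov_w(X)\le\sum_{h=1}^pD(|X^h|-1)+D(p-1)=D(|X|-1).$$
\end{proof}

The next lemma is the source of the square root. In its application, $A_x$ will be the set of agents whose choices agree with
the message $x$.

\begin{lemma}\label{select}
Let $D,L,B$ be positive integers with $B\ge6D$. Let $S$ be a set of size $s$, and let $(A_x)_{x\in\mathcal M}$ be a finite
family of subsets of $S$ such that
\begin{equation}\label{sparse}
\sum_{x\in X}|A_x\cap U|\le|U|+D|X|\qquad\text{for all }U\subseteq S\text{ and }X\subseteq\mathcal M .
\end{equation}
Then there are $Z\subseteq\mathcal M$ and $T\subseteq S$ such that $|Z|\le L$, $|T|\ge\min\{s,\frac12\sqrt{LBs}\}$, and
$|A_x\cap T|\le B$ for every $x\notin Z$.
\end{lemma}
\begin{proof}
If at most $L$ indices $x$ have $|A_x|>B$, take these as $Z$ and put $T=S$. Otherwise let $Z$ consist of $L$ indices with the
largest sets, and put $\lambda=\max_{x\notin Z}|A_x|$. Then $\lambda>B$, and $|A_z|\ge\lambda$ for all $z\in Z$. Call a subset
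of $S$ \emph{thin} if it meets every $A_x$ with $x\notin Z$ in at most $B$ elements. We construct two thin sets.

Let $T'$ be an inclusion-maximal thin set, and put $Y'=\{x\notin Z:|A_x\cap T'|=B\}$. By~\eqref{sparse} we have
$B|Y'|\le|T'|+D|Y'|$, so $|Y'|\le2|T'|/B$. By maximality, each element of $S\setminus T'$ lies in some $A_x$ with $x\in Y'$.
Therefore
$$s\le|T'|+|Y'|(\lambda-B)\le\frac{2\lambda}{B}\,|T'| .$$

Next put $U=\bigcup_{z\in Z}A_z$. Taking $X=Z$ in~\eqref{sparse} gives $|U|\ge L(\lambda-D)$. Let
$Y''=\{x\notin Z:|A_x\cap U|>B\}$. We apply~\eqref{sparse} to $U$ and $X=Z\cup Y''$. The indices in $Z$ contribute at least
$|U|$ to its left side, so
$$B|Y''|\le\sum_{x\in Y''}|A_x\cap U|\le D(L+|Y''|).$$
It follows that $|Y''|\le L$, and hence that the middle sum is at most $2DL$. The set $T''=U\setminus\bigcup_{x\in Y''}A_x$ is
thin, and
$$|T''|\ge L(\lambda-3D)\ge L\lambda/2 .$$

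Multiplying the two bounds gives $|T'|\cdot|T''|\ge LBs/4$. We take $T$ to be the larger of $T'$ and $T''$.
\end{proof}

\section{The Reduction from Independent Set}

\begin{lemma}\label{reduction}
Given an instance $(H,t)$ of Independent Set and positive integers $k,d,L,B$ with $B\ge12d$, we can construct a $B$-uniform
instance $(\Gamma,C)$ with $k$ agents such that:
\begin{itemize}
\item If $(H,t)$ is a YES-instance, then $C$ is successful.
\item If $(H,t)$ is a NO-instance, then every goal set that satisfies $s$ agents has load at least
$\min\{s,\frac12\sqrt{LBs}\}$.
\end{itemize}
The construction takes time $f(t,k,d,L,B)\cdot n^{O(t/d+L)}$, where the hidden constant is absolute.
\end{lemma}
\begin{proof}
Take $q$, $\Sigma$ and $E$ from Lemma~\ref{base}, and put $M=\Sigma^d$ and $D=2d$. Let $\ell$ be the least positive integer
with $q^{d\ell}\ge n$. Then $q^{d\ell}\le q^dn$ and $\ell\le1+\log_2n$. Identify the vertices of $H$ with distinct elements of
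$M^{\ell}$, and put $I=[t]\times[\ell]$. We view $x\in M^I$ as a tuple $(x_1,\ldots,x_t)$ of elements of $M^\ell$. Likewise, we
view $z\in\Sigma^I$ as a tuple $(z_1,\ldots,z_t)$ of elements of $\Sigma^\ell$.

A \emph{flaw} is a tuple $\pi=(a,a',u,u')$, where $1\le a<a'\le t$ and the elements $u,u'\in M^\ell$ do \emph{not} form a pair
of distinct non-adjacent vertices of $H$. We say that $x\in M^I$ \emph{has} this flaw if $x_a=u$ and $x_{a'}=u'$. Thus $x$ has
no flaw exactly when it lists an independent set of size $t$. We say that $z\in\Sigma^I$ \emph{matches $\pi$ at $j$} if
$z_a=u^{(j)}$ and $z_{a'}=(u')^{(j)}$. Distinct elements of $M^\ell$ have equal $j$-th shares for at most $D$ values of $j$.
This gives the following fact.
\begin{itemize}
\item[$(*)$] If $x$ has the flaw $\pi$, then $x^{(j)}$ matches $\pi$ at $j$ for every $j\in[k]$. Otherwise this happens for at
most $D$ values of $j$.
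\end{itemize}

\paragraph{The game.}
Let $C=Ag=[k]$, let $G_j=\{j\}\times\Sigma^I$, and let $G=\bigcup_jG_j$. A \emph{test} consists of
\begin{itemize}
\item a set $T\subseteq[k]$ of agents;
\item a set $W\subseteq I$ of at most $2^k$ coordinates, and a string $y_j\in\Sigma^W$ for each $j\in T$;
\item a list of at most $L$ pairs $(T_h,\pi_h)$, where $T_h\subseteq T$ and $\pi_h$ is a flaw.
\end{itemize}
A test is \emph{valid} if every $J\subseteq T$ with $|J|=B+1$ satisfies at least one of two conditions:
\begin{itemize}
\item[(i)] $J\subseteq T_h$ for some $h$.
\item[(ii)] There is a coordinate $i\in W$ such that no $\mu\in M$ has $E(\mu)_j=y_j[i]$ for all $j\in J$.
\end{itemize}
The resources are the valid tests. For a valid test $r$ we set $\req((j,z),r)=1$ if
$$j\in T,\qquad z|_W=y_j,\qquad\text{and $z$ matches $\pi_h$ at $j$ for every $h$ with $j\in T_h$.}$$
All other requirements are $0$. Agent $1$ owns $B$ units of each resource and the other agents own nothing. The instance is
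$B$-uniform.

\paragraph{Suppose that $(H,t)$ is a YES-instance.}
Take an $x\in M^I$ with no flaw. The goal set $G'=\{(j,x^{(j)}):j\in[k]\}$ satisfies every agent. Assume that $B+1$ of its
goals require the same resource, and let $J\subseteq T$ be the corresponding set of agents. For each $i\in W$, the message
$\mu=x[i]$ has $E(\mu)_j=y_j[i]$ for all $j\in J$. So (ii) fails, and validity gives $J\subseteq T_h$ for some $h$. Then
$x^{(j)}$ matches $\pi_h$ at $j$ for $B+1>D$ values of $j$. By $(*)$, $x$ has the flaw $\pi_h$, a contradiction. Hence $G'$ is
feasible and $C$ is successful.

\paragraph{Suppose that $(H,t)$ is a NO-instance.}
Now every $x\in M^I$ has a flaw. Let $G'$ be a goal set that satisfies a set $S$ of $s$ agents. For each $j\in S$ choose a goal
$(j,w_j)\in G'$, and for $j\notin S$ choose $w_j\in\Sigma^I$ arbitrarily. For $x\in M^I$ put
$$A_x=\{j\in S:x^{(j)}=w_j\}.$$
For $U\subseteq S$ and non-empty $X\subseteq M^I$, Lemma~\ref{interleave} gives
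$$\sum_{x\in X}|A_x\cap U|=\sum_{j\in U}m_j\le|U|+\ov_w(X)\le|U|+D|X| .$$
So~\eqref{sparse} holds, and $B\ge6D$. Let $Z$ and $T$ be the sets given by Lemma~\ref{select}. We build a valid test with agent
set $T$.

Write $Z=\{x^1,\ldots,x^{|Z|}\}$. Let $T_h=T\cap A_{x^h}$, and let $\pi_h$ be a flaw of $x^h$. Consider a set $J\subseteq T$ of
size $B+1$ that violates (i). It is contained in no $A_x$ with $x\in Z$. Since $|A_x\cap T|\le B$ for $x\notin Z$, it is
contained in no $A_x$ at all. We claim that there is a coordinate $i_J\in I$ such that no $\mu\in M$ has $E(\mu)_j=w_j[i_J]$
for all $j\in J$. Indeed, if each coordinate admitted such a $\mu$, these messages together would form an $x\in M^I$ with
$J\subseteq A_x$.

Let $W$ consist of one coordinate $i_J$ for each such $J$, so that $|W|\le2^k$. Put $y_j=w_j|_W$ for $j\in T$. Every $J$ that
violates (i) now satisfies (ii), so this test is a resource $r$. If $j\in T_h$, then $w_j$ is the $j$-th share of $x^h$, and by
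$(*)$ it matches $\pi_h$ at $j$. Hence every goal $(j,w_j)$ with $j\in T$ requires $r$, and
$$\req(G',r)\ge|T|\ge\min\{s,\tfrac12\sqrt{LBs}\}.$$

\paragraph{Running time.}
There are $kq^{t\ell}\le kq^tn^{t/d}$ goals and at most $t^2q^{2d}n^2$ flaws. The number of choices of $W$ is at most
$(t\ell+1)^{2^k}$. This is at most $f(t,k)\,n$, because $\ell\le1+\log_2 n$ and $(\ln n)^p\le p!\,n$ for every integer
$p\ge0$. Given $W$, the number of choices of $T$, the strings $y_j$ and the sets $T_h$ is bounded in terms of $k$ and $L$. So
there are at most $f(t,k,d,L)\,n^{2L+1}$ tests. We list them, check validity by trying all $J$, $i\in W$ and $\mu$, and fill in
the table of requirements. This takes the stated time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Given $(H,t)$, find the least $k\ge2$ with $b(k)\ge12t$. It exists because $b$ is unbounded, and it is computable from $t$.
Apply Lemma~\ref{reduction} with $d=t$, $B=b(k)$ and $L=4c^2$. Then $\frac12\sqrt{LBs}=c\sqrt{b(k)s}$. The running time is
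$f(t)\,n^{O(c^2)}$, so this is an FPT-reduction.
\end{proof}

\section{Problems Related to Slack}
All three problems are handled by choosing the numbers in Lemma~\ref{reduction}. Whenever $d=t$, $L$ is a constant, and $k$ and
$B$ are computable from $t$, the lemma gives an FPT-reduction.

For the upper bounds we use a simple \emph{block search}. Given $C'\subseteq C$ with $|C'|\le p$, it tries all sets of at most
$p$ goals and looks for one that satisfies all of $C'$ and is feasible for $C$. For fixed $p$ this takes polynomial time. If
$C$ is successful then the search succeeds, because subsets of feasible sets are feasible.

\subsection{Multiplicative Slack (MSC)}
Here the coalition may scale up all of its endowments by a common factor.

\begin{theorem}\label{msc}
With parameter $k$, the problem $\alpha$-MSC is
\begin{itemize}
\item W[1]-hard, even on uniform instances, for every computable $\alpha(k)=o(\sqrt k)$;
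\item solvable in polynomial time for $\alpha(k)=\lceil k/p\rceil$, where $p$ is any fixed positive integer.
\end{itemize}
\end{theorem}
\begin{proof}
Take $d=t$, $B=12t$ and $L=4$. Let $k$ be the least positive integer with $k>\alpha(k)^2B$, which exists because
$\alpha(k)=o(\sqrt k)$. If $(H,t)$ is a NO-instance, every goal set that satisfies all $k$ agents has load at least
$\min\{k,\sqrt{Bk}\}=\sqrt{Bk}>\alpha(k)B$.

For the algorithm, split $C$ into $\lceil k/p\rceil$ blocks of size at most $p$ and run the block search on each. If a search
fails, then $C$ is not successful and we answer NO. Otherwise the union of the sets found satisfies all of $C$ and needs at
most $\lceil k/p\rceil\cdot\en(C,r)$ units of each resource $r$. So we may answer YES.
\end{proof}

In particular, unless $\mathrm{FPT}=\mathrm{W}[1]$, \textsc{Min-Max Representatives Selection} with $k$ classes has no FPT
approximation within a computable factor $o(\sqrt k)$, even for $0/1$ costs.

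The next theorem applies also to the factors that Theorem~\ref{msc} leaves open. A result in the same spirit for approximating
\textsc{Clique} appears in~\cite{Note}.

\begin{theorem}\label{transfer}
Let $\alpha$ be computable. If $\alpha$-MSC on uniform instances has an FPT algorithm with parameter $k$, then Independent Set
can be solved in time $f(t)\,n^{O(\alpha(t))}$.
\end{theorem}
\begin{proof}
Write $a=\alpha(t)$. If $t<24a$, we try all sets of $t$ vertices. Otherwise apply Lemma~\ref{reduction} with
$$k=t,\qquad d=\lfloor t/(24a)\rfloor,\qquad B=12d,\qquad L=16a .$$
Since $d\ge t/(48a)$, we have $t/(4a)\le B\le t/(2a)$. Hence $\frac12\sqrt{LBk}\ge k$. If $(H,t)$ is a NO-instance, every goal
set that satisfies all agents therefore has load at least $k>aB$. So the assumed algorithm decides $(H,t)$. As $t/d+L\le64a$,
both the construction and that algorithm take time $f(t)\,n^{O(a)}$.
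\end{proof}

Thus an FPT algorithm for a factor $O(k^{\gamma})$ with $\gamma<1$ would solve \textsc{Independent Set} in time
$f(t)\,n^{O(t^\gamma)}$. We are not aware of an algorithm that is this fast.

\subsection{Additive Slack (ASC)}
When each goal needs at most one unit of each resource, it is natural to count slack in units.

\begin{theorem}\label{asc}
With parameter $k$, the problem $\Delta$-ASC for games with $0/1$ requirements is
\begin{itemize}
\item W[1]-hard, even on uniform instances, for $\Delta(k)=(1-\varepsilon)k$ and every fixed $0<\varepsilon<1$;
\item solvable in polynomial time for $\Delta(k)=k$.
\end{itemize}
\end{theorem}
\begin{proof}
Fix an integer $p>1/\varepsilon$. Take $d=t$, $B=12t$, $k=pB$ and $L=4p$, so that $\frac12\sqrt{LBk}=k$. If $(H,t)$ is a
NO-instance, every goal set that satisfies all agents has load at least $k=B+(1-1/p)k>B+(1-\varepsilon)k$.

For $\Delta(k)=k$, answer NO if $G_i$ is empty for some $i\in C$. Otherwise any choice of one goal per member has load at most
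$k$, and we may answer YES.
\end{proof}

The proof shows that it is W[1]-hard to separate two extremes. In one, the agents can each pick a goal so that no resource is
needed by more than $\varepsilon k$ of them. In the other, whatever they pick, some resource is needed by all of them.

\subsection{Partial Satisfaction (PSC)}
Finally, the coalition may spend its whole endowment on a few of its members. Here we obtain a complete classification.

\begin{theorem}\label{psc}
Let $\sigma$ be computable, with $1\le\sigma(k)\le k$. With parameter $k$, the problem $\sigma$-PSC is
\begin{itemize}
\item W[1]-hard, even on uniform instances, if $\sigma$ is unbounded;
\item solvable in polynomial time if $\sigma$ is bounded.
\end{itemize}
\end{theorem}
\begin{proof}
If $\sigma$ is unbounded, take $d=t$, $B=12t$ and $L=4$, and let $k$ be the least integer with $\sigma(k)>B$. Suppose that
$(H,t)$ is a NO-instance. A goal set that satisfies $s\ge\sigma(k)$ agents has load at least $\min\{s,\sqrt{Bs}\}>B$, so it is
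not feasible.

If $\sigma(k)\le p$ for all $k$, run the block search on any $\min\{p,k\}$ members of $C$. If it fails, $C$ is not successful
and we answer NO. If it succeeds, a feasible goal set satisfies at least $\sigma(k)$ members and we may answer YES.
\end{proof}

\section{The Case of No Slack}
The exact problem can be placed one level higher in the W-hierarchy than was shown in~\cite{CHL}. The proof uses only standard
tools.

\begin{theorem}\label{w2}
SC is W[2]-hard when parameterized by $k$. For games with $0/1$ requirements it is W[2]-complete.
\end{theorem}
\begin{proof}
Let $(H,k)$ be an instance of \textsc{Dominating Set} with non-empty vertex set $V$. Put $C=Ag=[k]$, $G_j=\{j\}\times V$ and
$R=V$, and give the coalition $k-1$ units of each resource. The goal $(j,v)$ requires nothing of $u$ if $v$ is equal or
adjacent to $u$, and one unit otherwise. The coalition is successful exactly when some set $\{(1,v_1),\ldots,(k,v_k)\}$ is
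feasible. Such a set is feasible exactly when every $u\in V$ is dominated by some $v_j$. This proves hardness.

For membership, take any instance with $0/1$ requirements and rename the members of $C$ as $1,\ldots,k$. Form a structure on
the disjoint union of $G$ and $R$. It has the unary relations $G_i$ and $P_i=\{r:\en(C,r)\ge i\}$ for $i\in[k]$, and the binary
relation $Q=\{(g,r):\req(g,r)=1\}$. Then $C$ is successful if and only if the structure satisfies
$$\exists x_1\cdots\exists x_k\,\forall y\ \bigg[\bigwedge_{i\in[k]}G_i(x_i)\ \wedge
\bigwedge_{\emptyset\ne J\subseteq[k]}\bigg(\Big(\bigwedge_{i\in J}Q(x_i,y)\wedge
\bigwedge_{\substack{i,i'\in J\\ i<i'}}x_i\ne x_{i'}\Big)\rightarrow P_{|J|}(y)\bigg)\bigg].$$
The length of this sentence depends only on $k$, so the problem is in W[2].
\end{proof}

\section{Revisiting SC Parameterized by $|Ag|+|R|$}\label{revisit}
Our hard instances have many resources, so one may hope that bounding $|R|$ as well restores tractability. SC is indeed listed
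as FPT for the parameter $|Ag|+|R|$ in~\cite{SAK,CHL}. The argument in~\cite[Section 9]{CHL} uses an integer program with a
variable $x_g$ for each goal. That program has $|Ag|+|R|$ constraints only if the conditions $x_g\in\{0,1\}$ are left out of
the count, and the tractability of integer programming with few constraints does not allow this. In fact the claim fails unless
$\mathrm{FPT}=\mathrm{W}[1]$. This follows from a familiar gadget for multidimensional knapsack; see, for
example,~\cite[Lemma 3.1]{DKM}.

\begin{theorem}
SC is W[1]-hard when parameterized by $|Ag|+|R|$, even if all numbers are written in unary.
\end{theorem}
\begin{proof}
Let $(H,t)$ be an instance of \textsc{Independent Set} with vertex set $[n]$. For each $a\in[t]$ create an agent with one goal
for each vertex. For each pair $\{a,a'\}\subseteq[t]$ create an agent with one goal for each assignment of distinct
non-adjacent vertices to $a$ and $a'$. Different agents have disjoint goal sets, and $C=Ag$.

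For each ordered pair $(a,a')$ with $a\ne a'$ create two resources, and give the coalition $n$ units of each. The goal of agent
$a$ for the vertex $v$ requires $v$ units of the first and $n-v$ units of the second. A goal of agent $\{a,a'\}$ that assigns
$u$ to $a$ requires $n-u$ units of the first and $u$ units of the second. No other goal requires them.

If one goal is chosen for each agent, these two resources suffice exactly when $u=v$. Hence $C$ is successful if and only if
$H$ has an independent set of size $t$. Finally, $|Ag|+|R|=O(t^2)$ and all numbers are at most $n$.
\end{proof}

\section{Conclusions and Directions for Future Work}
We strengthened the W[1]-hardness theorem of Chitnis et al.~\cite{CHL}. Already for $0/1$ requirements, hardness in the
coalition size $k$ survives
\begin{enumerate}
\item multiplying the endowments by any computable factor $o(\sqrt k)$;
\item adding $(1-\varepsilon)k$ units of every resource, for any fixed $0<\varepsilon<1$;
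\item asking to satisfy only $\sigma(k)$ members, for any computable unbounded $\sigma(k)\le k$.
\end{enumerate}
For the second and third kinds of slack, the obvious algorithms are essentially the best possible unless
$\mathrm{FPT}=\mathrm{W}[1]$.

The main open question is whether $\alpha$-MSC is W[1]-hard for every computable $\alpha(k)=o(k)$. Lemma~\ref{reduction}
produces gaps beyond $\sqrt k$ only when $L$ grows, and $L$ appears in the exponent of its running time. We also leave open
whether SC with arbitrary requirements belongs to W[2], and whether any constant multiplicative slack larger than $1$ is
W[2]-hard.

\end{document}
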